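\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\law}{\stackrel{\mathcal{L}}{\rightarrow}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Asymptotics of the Stable Pseudo Maximum Likelihood Estimator when GARCH Innovations Converge to a Stable Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lepage (2012) studied the stable pseudo maximum likelihood estimator of a GARCH model whose innovations converge to a stable law. We give a short proof of its asymptotic properties, based on one strong law for an empirical measure and one martingale identity. Strong consistency is obtained under weaker assumptions, with no mixing condition and no innovation density. Asymptotic normality around the true parameter turns out to be false as originally stated. We prove it around an explicit centering, with the announced covariance and no added assumption, and we determine exactly when the original centering is valid.
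\end{abstract}

\section{Introduction}

The GARCH models of \citet{E} and \citet{Bo} are usually fitted by Gaussian quasi maximum likelihood. The asymptotic normality of that estimator requires innovations with a fourth moment \citep{BHK,FZ}, which is doubtful for financial returns. One remedy is to build the likelihood on a stable density. For independent data, the stable maximum likelihood estimator (MLE) was analyzed by \citet{Du} and \citet{Ma}. For a recent treatment of an asymmetric GARCH model with exactly stable innovations, see \citet{TGL}.

\citet{Le} first studies the stable MLE in the general model
\begin{equation}\label{general}
\epsilon_t=\sigma_t(\theta_0)\eta_t,\qquad \sigma_t(\theta)=\sigma(\epsilon_{t-1},\epsilon_{t-2},\ldots;\theta).
\end{equation}
The main result of that paper, Theorem 4.1, concerns a GARCH$(p,q)$ model whose innovation law changes with the sample size and is stable only in the limit. It asserts that the estimator is still strongly consistent and asymptotically normal. The data then form a triangular array, and the ergodic theorem is unavailable. The original argument, the only one we know of, takes thirteen lemmas. It truncates in turn the volatility, the criterion and their derivatives, and it uses uniform mixing and third derivatives.

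Our proof has two steps. First, we regard an observation and its whole volatility function as one random point of a Banach space. A fourth moment bound shows that the empirical measure of these points converges almost surely. The criterion, its Hessian and the conditional variance of the score are continuous functions of that point, with logarithmic growth, so all the required laws of large numbers follow at once. Second, we expand the score at a parameter where it is exactly a martingale difference.

The second step also corrects the theorem. \emph{Its normality assertion is false under the stated assumptions}, which put no rate on the convergence of the innovations (Proposition~\ref{counter}). We prove the consistency assertion in full, and the normality assertion in every case where it is true. In the remaining cases only the centering has to change.

Several ingredients are borrowed. The series solution of the model is due to \citet{BP}. The fractional moment and identification arguments follow \citet{BHK} and \citet{FZ}, and the transfer of the fractional moment to the array is as in \citet{Le}. Function-valued volatilities appear in \citet{SM}, approximation of GARCH processes by finitely dependent ones in \citet{Ho}, and the use of countably many test functions in \citet{Va}. The centering is a pseudo-true value in the sense of \citet{Wh}. For a fixed innovation law, it is known that a misspecified likelihood only rescales the volatility; see \citet{NS}, \citet{BH}, \citet{FLZ} and especially \citet{FQX}.

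Section 2 gathers the facts needed on stable densities. Sections 3 and 4 state the results for stable and for asymptotically stable innovations, with the theorem numbers of \citet{Le}. Section 5 contains the proofs. Throughout, $K>0$ and $\rho\in(0,1)$ are generic constants, and $L(y)=\log(e+\|y\|)$.

\section{Properties of stable distributions}

For $\psi=(\alpha,\beta,\mu)\in(0,2)\times(-1,1)\times\R$, let $f(\cdot,\psi)$ be the density whose characteristic function at $z>0$ is
\[
\exp\{-z^\alpha+i\beta\chi_\alpha(z)+i\mu z\},\qquad \chi_\alpha(z)=\tan(\pi\alpha/2)(z^\alpha-z),
\]
with the analytic extension $\chi_1(z)=-(2/\pi)z\log z$. We add a log-scale $u\in\R$ and put
\[
v=(u,\psi),\qquad g_v(x)=e^{-u}f(e^{-u}x,\psi),\qquad \Lambda(x,v)=-\log g_v(x).
\]
For $\sigma>0$,
\begin{equation}\label{scale}
\Lambda(\sigma x,u+\log\sigma,\psi)=\log\sigma+\Lambda(x,u,\psi).
\end{equation}
The following facts are essentially known \citep{Du,Ma}. We prove them by the classical separation of large jumps, which gives bounds that are uniform across $\alpha=1$.

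\begin{propo}\label{stable}
(i) The functions $\Lambda$, $\partial_v\Lambda$ and $\partial_v^2\Lambda$ are continuous in $(x,v)$. For $\psi$ in a compact set and $u$ bounded below,
\[
-K\le\Lambda-u\le KL(x),\qquad |\partial_u\Lambda|\le K,\qquad \|\partial_v\Lambda\|+\|\partial_v^2\Lambda\|\le KL(x)^4 .
\]
(ii) The map $v\mapsto g_v$ is injective. If $v_0=(0,\psi_0)$ and $\eta$ has density $g_{v_0}$, then $E\partial_v\Lambda(\eta,v_0)=0$, and $\Sigma:=\Var\partial_v\Lambda(\eta,v_0)=E\partial_v^2\Lambda(\eta,v_0)$ is positive definite.
\end{propo}

\begin{proof}
(i) The L\'evy--Khintchine formula reads
\[
\log\hat g_v(z)=izd+\int(e^{izy}-1-izy1_{|y|\le1})\,\nu(y)\,dy,
\]
where $\nu(y)=c(\alpha)e^{\alpha u}(1+\beta\operatorname{sign}y)|y|^{-1-\alpha}$ and $c$ is positive and smooth. Taking $z=e^{-u}$ shows that $d$ is smooth in $v$. With $\nu_1=\nu1_{|y|>1}$ and $\lambda=\int\nu_1$, we have
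\begin{equation}\label{jumps}
g_v=e^{-\lambda}\sum_{k\ge0}\kappa*\nu_1^{*k}/k!,
\end{equation}
where the law $\kappa$ is obtained by restricting the integral to $|y|\le1$. All the bounds below are locally uniform in $v$. We have $|\hat\kappa|\le e^{2\lambda}|\hat g_v|$, and each derivative of $\log\hat\kappa$ in $(z,v)$ is $O(1+z^2)$. So $\kappa$ is a smooth density which, like its $v$-derivatives, decays faster than any power.

The weights $w_j(x)=(1+|x|)^{-1-\alpha}L(x)^j$ satisfy $w_j*w_j\le Kw_j$, because one of $|y|$ and $|x-y|$ is at least $|x|/2$. Termwise differentiation of \eqref{jumps} therefore gives continuous derivatives, with
\[
g_v+|\partial_ug_v|\le Kw_0,\qquad \|\partial_vg_v\|+\|\partial_v^2g_v\|\le Kw_2 .
\]
The term $k=1$ is at least $w_0/K$ for large $|x|$, and the term $k=2$ is positive everywhere. Hence $g_v\ge w_0/K$. This proves (i) at $u=0$, and \eqref{scale} gives the general case.

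(ii) Differentiating $\int g_v=1$ twice gives the identities. For $z>0$,
\[
\log(-\operatorname{Re}\log\hat g_v(z))=\alpha(u+\log z),\qquad \operatorname{Im}\log\hat g_v(z)=\beta\chi_\alpha(e^uz)+\mu e^uz .
\]
The first function determines $(\alpha,u)$. The second then determines $(\mu,\beta)$, since $\chi_\alpha(1)=0\ne\chi_\alpha(2)$. If $\xi'\Sigma\xi=0$, then $\xi'\partial_vg_{v_0}\equiv0$, so both functions have zero derivative in the direction $\xi$. The same two steps give $\xi=0$.
\end{proof}

\section{Conditionally heteroscedastic models with stable innovations}

In Model \eqref{general}, let $(\eta_t)$ be iid with density $f(\cdot,\psi_0)$. The parameter $\tau=(\theta,\psi)$ ranges over $\Gamma=\Theta\times\Psi$, where $\Psi\subset(0,2)\times(-1,1)\times\R$. Let $\tilde\sigma_t(\theta)>0$ be the volatility computed from the sample and from initial values. Define
\begin{equation}\label{estimator}
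l_t(\tau)=\Lambda(\epsilon_t,\log\sigma_t(\theta),\psi),\qquad I_n=\frac1n\sum_{t=1}^nl_t,
\end{equation}
and define $\tilde l_t$ and $\tilde I_n$ likewise from $\tilde\sigma_t$. The estimator $\tau_n$ is a measurable minimizer of $\tilde I_n$ on $\Gamma$. As is implicit in \citet{Le}, the volatilities are continuous in $\theta$, and twice continuously differentiable where derivatives are used. The first assumption below collects A0--A5 of that paper. The second follows from its A6--A8 when $\tau_0$ is interior, as is tacitly supposed there.

\begin{description}
\item[A] The process $(\epsilon_t)$ is causal, strictly stationary and ergodic, with a moment of some positive order. The set $\Gamma$ is compact and contains $\tau_0$. On $\Theta$, $\sigma_t^2\ge\underline\omega>0$ and $|\tilde\sigma_t^2-\sigma_t^2|\le K\rho^t$. If $\sigma_t(\theta)=\sigma_t(\theta_0)$ a.s., then $\theta=\theta_0$.
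\item[A$'$] The point $\tau_0$ is interior to $\Gamma$. On a compact neighborhood $V$ of $\theta_0$, we have $\|\partial\tilde\sigma_t^2-\partial\sigma_t^2\|\le K\rho^t$ and $E\sup_V(\|\partial\log\sigma_t\|^3+\|\partial^2\log\sigma_t\|)<\infty$. The components of $\partial\sigma_t^2(\theta_0)$ are linearly independent.
\end{description}

\begin{theo}\label{mle}
Under \textbf{A}, $\tau_n\to\tau_0$ a.s. If \textbf{A$'$} also holds, then $\sqrt n(\tau_n-\tau_0)\law\mathcal N(0,J^{-1})$, where
\begin{equation}\label{J}
J=E\,\partial^2l_t(\tau_0)=E\,\partial l_t(\tau_0)\partial l_t(\tau_0)' .
\end{equation}
\end{theo}

The proof of this theorem follows the classical route and is included for completeness. The main theorem does not depend on it.

\section{When the innovations converge to a stable law}

For each $n$, let $(\eta_{nt})_{t\in\mathbb Z}$ be iid. We observe $\epsilon_{n1},\ldots,\epsilon_{nn}$ from the strictly stationary solution of
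\begin{equation}\label{garch}
\epsilon_{nt}=\sigma_{nt}\eta_{nt},\qquad \sigma_{nt}^2=\omega_0+\sum_{i=1}^qa_{0i}\epsilon_{n,t-i}^2+\sum_{j=1}^pb_{0j}\sigma_{n,t-j}^2 .
\end{equation}
The \emph{limit model} has innovations $\eta_t$ with density $f(\cdot,\psi_0)$. We label it by $n=\infty$, or drop the index.

Here $\theta=(\omega,a,b)\in\Theta\subset(0,\infty)\times[0,\infty)^{p+q}$. With $\cA_\theta(z)=\sum a_iz^i$ and $\cB_\theta(z)=1-\sum b_jz^j$, put
\[
\sigma_{nt}^2(\theta)=c_0(\theta)+\sum_{i\ge1}c_i(\theta)\epsilon_{n,t-i}^2,\qquad c_0=\frac{\omega}{\cB_\theta(1)},\qquad \sum_{i\ge1}c_iz^i=\frac{\cA_\theta(z)}{\cB_\theta(z)} .
\]
This solves the GARCH recursion with parameter $\theta$, and $\sigma_{nt}(\theta_0)=\sigma_{nt}$. The version $\tilde\sigma_{nt}^2(\theta)$ solves the same recursion for $t\ge1$, from initial values $\tilde\epsilon_{nt}^2,\tilde\sigma_{nt}^2$ for $t\le0$. Each initial value may be $\omega$, or $c_0(\theta)$, or a nonnegative variable free of $\theta$ with some positive moment bounded in $n$, such as a constant or $\epsilon_{n1}^2$. We define $l_{nt}$, $\tilde l_{nt}$, $I_n$, $\tilde I_n$ and $\tau_n$ as in Section 3.

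The vector $z_t=(\epsilon_t^2,\ldots,\epsilon_{t-q+1}^2,\sigma_t^2,\ldots,\sigma_{t-p+1}^2)'$ satisfies $z_t=\mathbf b(\eta_t)+A(\eta_t)z_{t-1}$, where the entries of $\mathbf b(x)$ and $A(x)$ are nonnegative and affine in $x^2$. The same equation holds in each row. The top Lyapunov exponent of the limit model is $\gamma=\inf_kk^{-1}E\log\|A(\eta_k)\cdots A(\eta_1)\|$.

\citet{Le} supposes that $\eta_{nt}$ is independent of the past of all the rows, and makes the following assumptions.
\begin{description}
\item[B1] $\Gamma$ is compact and contains $\tau_0$.
\item[B2] $\gamma<0$, and $\sum_jb_j<1$ on $\Theta$.
\item[B3] $\eta_{n1}$ has a density $f_n$. For some $\delta>1$, $E|\eta_{n1}|^\delta<\infty$ for all $n$, and
\[
\Delta_n:=\sup_x(1+|x|)^\delta|f_n(x)-f(x,\psi_0)|\to0 .
\]
\item[B4] When $p>0$, $\cA_{\theta_0}$ and $\cB_{\theta_0}$ are coprime, $\cA_{\theta_0}(1)\ne0$ and $a_{0q}+b_{0p}\ne0$.
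\item[B5] The strong mixing coefficient of $(\epsilon_{nt})_t$ at lag $k$ is at most $K\rho^k$, uniformly in $n$.
\item[B6] $\tau_0$ is interior to $\Gamma$.
\end{description}
We need neither \textbf{B5} nor any relation between the rows, and we weaken \textbf{B3} to
\begin{description}
\item[B3$'$] $\eta_{n1}\law\eta_1$, and $\limsup_nE|\eta_{n1}|^{s_0}<\infty$ for some $s_0>0$.
\end{description}
Indeed, \textbf{B3} gives convergence in law by Scheff\'e's lemma. It also gives $f_n\le f(\cdot,\psi_0)+(1+|x|)^{-\delta}$ for large $n$, so any $s_0<\min(\alpha_0,\delta-1)$ is suitable.

Fix a small closed ball $W$ centered at $v_0=(0,\psi_0)$. Let $v_n=(u_n,\psi_n^*)$ minimize $G_n(v)=E\Lambda(\eta_{n1},v)$ on $W$, so that $g_{v_n}$ is the best stable fit to the law of $\eta_{n1}$. Define the deterministic vectors
\[
\theta_n^*=(e^{2u_n}\omega_0,\,e^{2u_n}a_0,\,b_0),\qquad \tau_n^*=(\theta_n^*,\psi_n^*),\qquad m_n=E\partial_v\Lambda(\eta_{n1},v_0).
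\]

\begin{theo}\label{main}
Assume \textbf{B1}, \textbf{B2}, \textbf{B3$'$} and \textbf{B4}. Then
\begin{itemize}
\item[(a)] $\tau_n\to\tau_0$ a.s.
\end{itemize}
Assume also \textbf{B6}, and let $J$ be the matrix \eqref{J} of the limit model. Then
\begin{itemize}
\item[(b)] $\tau_n^*\to\tau_0$, $\sqrt n(\tau_n-\tau_n^*)\law\mathcal N(0,J^{-1})$, and $\partial^2\tilde I_n(\tau_n)\to J$ a.s.;
\item[(c)] $\sqrt n(\tau_n-\tau_0)\law\mathcal N(0,J^{-1})$ if and only if $\sqrt n\,m_n\to0$.
\end{itemize}
\end{theo}

\begin{rem}
Under \textbf{B3}, Proposition~\ref{stable} gives $\|m_n\|\le K\Delta_n\int L(x)^4(1+|x|)^{-\delta}dx$. So $\Delta_n=o(n^{-1/2})$ is sufficient in (c). The estimators of $b_1,\ldots,b_p$ never need recentering. The last assertion of (b) is Theorem 4.2 of \citet{Le}.
\end{rem}

\begin{rem}
\citet{Le} asserts the convergence in (c) under \textbf{B1}--\textbf{B6} alone. In Section 7.4 of that paper, the central limit theorem is applied to the centered score. The mean of the score is shown to be $o(1)$, whereas $o(n^{-1/2})$ is required. The next result shows that this gap cannot be closed.
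\end{rem}

\begin{propo}\label{counter}
There is an ARCH(1) array satisfying all the assumptions of Theorem 4.1 of \citet{Le} for which $\sqrt n\|\tau_n-\tau_0\|\to\infty$ in probability.
\end{propo}

\section{Proofs}

We use the martingale central limit theorem in the following form \citep[Theorem 35.12, with the Cram\'er--Wold device]{Bi}. For each $n$, let $(X_{nt})_{t\le n}$ be square integrable martingale differences. Suppose that the average of their conditional covariances tends in probability to a constant matrix $J$, and that $n^{-1}\sum_tE[\|X_{nt}\|^2;\|X_{nt}\|>\varepsilon\sqrt n]\to0$ for all $\varepsilon>0$. Then $n^{-1/2}\sum_tX_{nt}\law\mathcal N(0,J)$.

\subsection{The limit criterion}

Let $D_t(\theta)=\diag(\partial\log\sigma_t(\theta),\mathrm{Id}_3)$, a block matrix with four columns. With the derivatives of $\Lambda$ taken at $(\epsilon_t,\log\sigma_t(\theta),\psi)$, the chain rule gives
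\begin{equation}\label{chain}
\partial l_t=D_t\,\partial_v\Lambda,\qquad \partial^2l_t=D_t\,\partial_v^2\Lambda\,D_t'+\partial_u\Lambda\,\diag(\partial^2\log\sigma_t,0).
\end{equation}
If $\sigma_t$ and $\tilde\sigma_t$ are bounded away from zero, Proposition~\ref{stable} and the mean value theorem give
\begin{equation}\label{lip}
\|\partial\tilde l_t-\partial l_t\|\le KL(\epsilon_t)^4\,\|D_t\|\,\big(|\tilde\sigma_t^2-\sigma_t^2|+\|\partial\tilde\sigma_t^2-\partial\sigma_t^2\|\big).
\end{equation}
Both formulas also hold in each row of the array.

\begin{lem}\label{limit}
Consider a causal model \eqref{general} with innovation density $f(\cdot,\psi_0)$, in which $\sigma_t^2\ge\underline\omega>0$ on $\Theta$ and $E\log\sigma_t(\theta_0)<\infty$.
\begin{itemize}
\item[(i)] If $\sigma_t(\theta)=\sigma_t(\theta_0)$ a.s.\ only for $\theta=\theta_0$, then $\tau_0$ is the unique minimizer of $El_t$.
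\item[(ii)] If $\partial\log\sigma_t(\theta_0)$ is square integrable with linearly independent components, and $\partial^2\log\sigma_t(\theta_0)$ is integrable, then both matrices in \eqref{J} equal $E[D_t(\theta_0)\Sigma D_t(\theta_0)']$, which is positive definite.
\end{itemize}
\end{lem}

\begin{proof}
The variable $l_t(\tau)$ is bounded below, and $l_t(\tau_0)$ is integrable. By \eqref{scale}, their difference is $\Lambda(\eta_t,v)-\Lambda(\eta_t,v_0)$ with $v=(\log\{\sigma_t(\theta)/\sigma_t(\theta_0)\},\psi)$. Given the past, its mean is a Kullback--Leibler divergence, which is positive unless $v=v_0$. This proves (i). At $\tau_0$, the derivatives of $\Lambda$ in \eqref{chain} equal those at $(\eta_t,v_0)$. Conditioning on the past and using Proposition~\ref{stable}(ii) gives the formula in (ii). Finally, $D_t(\theta_0)'\xi=0$ a.s.\ forces $\xi=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{mle}}

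Lemma~\ref{limit} applies because $\log\sigma_t(\theta_0)=\log|\epsilon_t|-\log|\eta_t|$. By \textbf{A} and continuity, $\inf_{t,\theta}\tilde\sigma_t(\theta)>0$ a.s. Since $\partial_u\Lambda$ is bounded, $\sup_\Gamma|\tilde I_n-I_n|=O(1/n)$ a.s. The function $l_t$ is continuous and bounded below. By monotone convergence, each $\tau\ne\tau_0$ therefore has a neighborhood $U$ with $E\inf_Ul_t>El_t(\tau_0)$. Finitely many such sets cover the complement in $\Gamma$ of a given open ball around $\tau_0$. By the ergodic theorem, $\tau_n$ eventually avoids them all, which proves consistency.

Under \textbf{A$'$}, the series $\sum_t\rho^tL(\epsilon_t)^4\sup_V\|D_t\|$ has finite mean. So \eqref{lip} and $\partial\tilde I_n(\tau_n)=0$ give $\partial I_n(\tau_n)=O(1/n)$ a.s. By \eqref{chain} and H\"older's inequality, $E\sup_{V\times\Psi}\|\partial^2l_t\|<\infty$. Apply the ergodic theorem to $\partial^2l_t(\tau_0)$ and to the oscillation of $\partial^2l_t$ on shrinking balls around $\tau_0$. Taylor's formula then yields
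\[
O(1/n)=\partial I_n(\tau_0)+(J+o(1))(\tau_n-\tau_0)\quad\text{a.s.}
\]
The $\partial l_t(\tau_0)$ are stationary ergodic martingale differences with covariance $J$, and the central limit theorem completes the proof.\qed

\subsection{Proof of the consistency in Theorem~\ref{main}}

From now on, all bounds are uniform in large $n$, including $n=\infty$. We use a standard property of weak convergence.
\begin{quote}
\textbf{(U)} Let $P_n\to P$ weakly on a closed subset $\mathcal Y$ of a separable Banach space, with $\limsup_n\int\|y\|^rdP_n<\infty$ for some $r>0$. Let $T$ be a compact metric space, and let $F$ be continuous on $\mathcal Y\times T$ with $|F(y,\tau)|\le KL(y)^K$. Then $\int F(y,\cdot)\,dP_n\to\int F(y,\cdot)\,dP$ uniformly on $T$, and the limit is continuous.
\end{quote}
Indeed, if $t_n\to\tau$ in $T$, then $P_n\otimes\delta_{t_n}\to P\otimes\delta_\tau$ weakly and $F$ is uniformly integrable, so the integrals converge. On a compact space, such continuous convergence implies the conclusion.

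We identify a function $h$ of $\theta$ with $(h,\partial h,\partial^2h)$. This is an element of the separable Banach space $\mathbb B$ of continuous vector functions on $\Theta$, with the supremum norm. Our random points are
\[
Y_{nt}=(\epsilon_{nt},\sigma_{nt}^2(\cdot)),\qquad \tilde Y_{nt}=(\epsilon_{nt},\tilde\sigma_{nt}^2(\cdot))\qquad\text{in }\R\times\mathbb B .
\]

\begin{lem}\label{series}
For large $n$, \eqref{garch} has a unique strictly stationary solution. Moreover, $Y_{nt}$ is the a.s.\ limit of variables $Y_{nt}^k=y_k(\eta_{nt},\ldots,\eta_{n,t-k})$, where the maps $y_k$ are continuous and do not depend on $n$. With $Y_{nt}^{-1}=0$, there is $s\in(0,1]$ such that
\[
E\|Y_{nt}^k-Y_{nt}^{k-1}\|^s\le K\rho^k\quad(k\ge0),\qquad E\|\tilde Y_{nt}-Y_{nt}\|^s\le K\rho^t\quad(t\ge1).
\]
In particular, $E\|Y_{nt}\|^s\le K$.
\end{lem}

\begin{proof}
Let $M_n=\|A(\eta_{nk_0})\cdots A(\eta_{n1})\|$, with $k_0$ chosen by \textbf{B2} so that $E\log M_\infty<0$. As $s\downarrow0$, $(EM_\infty^s-1)/s\to E\log M_\infty$. Hence $EM_\infty^s<1$ for all small $s$. If also $4s\le s_0$, then $M_n^s$ is bounded in $L^2$, so $EM_n^s\to EM_\infty^s$. We now drop the index $n$. Cutting products into independent blocks of length $k_0$ gives
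\[
E\|A(\eta_t)\cdots A(\eta_{t-j+1})\|^s\le K\rho^j .
\]
By iteration, the unique stationary solution is $z_t=\sum_{j\ge0}A(\eta_t)\cdots A(\eta_{t-j+1})\mathbf b(\eta_{t-j})$. Its first coordinate is $\epsilon_t^2=\sum_{j\ge0}\Pi_{t,j}$, where $\Pi_{t,j}\ge0$ is a polynomial in $\eta_t,\ldots,\eta_{t-j}$ and $E\Pi_{t,j}^s\le K\rho^j$.

By compactness, $\sup_\Theta\sum_jb_jR^j<1$ for some $R>1$. Write $1/\cB_\theta(z)=\sum_id_i(\theta)z^i$. Cauchy's estimates on $|z|\le R$ give $\|c_i\|+\|d_i\|\le K\rho^i$ in $\mathbb B$. Put
\[
h_t^k=c_0+\sum_{i\ge1,\ j\ge0,\ i+j\le k}c_i\Pi_{t-i,j},\qquad Y_t^k=\Big(\eta_t\sqrt{h_t^k(\theta_0)},\ h_t^k\Big).
\]
For $k\ge1$, subadditivity of $x\mapsto x^s$ gives $E\|h_t^k-h_t^{k-1}\|^s\le Kk\rho^k$. The first bound and the convergence follow, since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ and $\eta_t$ is independent of the past.

Subtracting the two recursions gives $\tilde\sigma_t^2-\sigma_t^2=\sum_{k=1}^td_{t-k}e_k$ as functions of $\theta$, where
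\[
e_k=\sum_{i=k}^qa_i(\tilde\epsilon_{k-i}^2-\epsilon_{k-i}^2)+\sum_{j=k}^pb_j(\tilde\sigma_{k-j}^2-\sigma_{k-j}^2).
\]
We have $e_k=0$ for $k>\max(p,q)$, and $E\|e_k\|^s\le K$ for small $s$. This gives the second bound.
\end{proof}

The next lemma is the only law of large numbers that we need for the array.

\begin{lem}\label{lln}
Let $r=s/4$. Almost surely, both $n^{-1}\sum_{t=1}^n\delta_{Y_{nt}}$ and $n^{-1}\sum_{t=1}^n\delta_{\tilde Y_{nt}}$ converge weakly to the law of $Y_{\infty0}$, with bounded moments of order $r$.
\end{lem}

\begin{proof}
Let $F(0)=0$ and $|F(y)-F(\bar y)|\le K\|y-\bar y\|^r$ for all $y,\bar y$. By Lemma~\ref{series},
\[
F(Y_{nt})=\sum_{k\ge0}Z_{nt}^k,\qquad Z_{nt}^k=F(Y_{nt}^k)-F(Y_{nt}^{k-1}),\qquad \|Z_{nt}^k\|_4\le K\rho^k .
\]
The $Z_{nt}^k$ are iid as $t$ runs through a residue class modulo $k+1$. A sum of at most $n$ centered iid copies of a variable $Z$ has fourth moment at most $3n^2EZ^4$. Minkowski's inequality therefore gives
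\[
\Big\|\frac1n\sum_{t=1}^nF(Y_{nt})-EF(Y_{n0})\Big\|_4\le\frac K{\sqrt n}\sum_{k\ge0}(k+1)\rho^k\le\frac K{\sqrt n}.
\]
The same bound holds for the average of $F(\tilde Y_{nt})$, because $\|F(\tilde Y_{nt})-F(Y_{nt})\|_4\le K\rho^t$. The fourth moments are summable in $n$, so both differences tend to zero a.s., whatever the joint law of the rows.

By \textbf{B3$'$}, $Z_{n0}^k$ converges in law to $Z_{\infty0}^k$. It is bounded in $L^4$, so its mean converges too. Summing over $k$ by dominated convergence gives $EF(Y_{n0})\to EF(Y_{\infty0})$.

Now take $F=\|\cdot\|^r$, and $F=\varphi-\varphi(0)$ for $\varphi$ in a countable family of bounded Lipschitz functions that determines weak convergence. Such a family exists in every separable metric space.
\end{proof}

\begin{lem}\label{ident}
In the limit model, $\sigma_t(\theta)=\sigma_t(\theta_0)$ a.s.\ only for $\theta=\theta_0$, and the components of $\partial\sigma_t^2(\theta_0)$ are linearly independent.
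\end{lem}

\begin{proof}
Let $U_t=(1,z_{t-1}')'$. By stationarity and the recursion, $\sigma_t(\theta)=\sigma_t(\theta_0)$ a.s.\ implies $(\theta-\theta_0)'U_t=0$. Likewise, $\xi'\partial\sigma_t^2(\theta_0)=0$ a.s.\ implies $\xi'U_t=0$. It suffices to show that $\xi'U_t=0$ a.s.\ forces $\xi=0$.

Let $\mathcal P(z)=\sum_{i=1}^q\xi_iz^i$ and $\mathcal Q(z)=\sum_{j=1}^p\xi_{q+j}z^j$, where $\xi=(\xi_0,\ldots,\xi_{p+q})'$. Then $\xi'U_t$ is a constant plus $\sum_{i\ge1}\pi_i\epsilon_{t-i}^2$, where $\sum\pi_iz^i=\mathcal P+\mathcal Q\cA_{\theta_0}/\cB_{\theta_0}$. A first nonzero $\pi_i$ would make $\eta_{t-i}^2$ a function of earlier innovations, which is impossible. Thus $\mathcal P\cB_{\theta_0}=-\mathcal Q\cA_{\theta_0}$.

If $p=0$, then $\mathcal Q=0$. If $p>0$, coprimality gives $(\mathcal P,\mathcal Q)=\mathcal R\cdot(-\cA_{\theta_0},\cB_{\theta_0})$ for a polynomial $\mathcal R$. It is constant because $a_{0q}+b_{0p}\ne0$, and zero because $\mathcal Q(0)=0$. In both cases $\mathcal P=\mathcal Q=0$, and then $\xi=0$.
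\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Let $\underline\omega=\min_\Theta\omega$. For $y=(x,h)$ with $h\ge\underline\omega$, put $\ell(y,\tau)=\Lambda(x,\frac12\log h(\theta),\psi)$. This function is continuous and bounded by $KL(y)$ in absolute value, and $\tilde l_{nt}=\ell(\tilde Y_{nt},\cdot)$. By Lemma~\ref{lln} and (U), almost surely $\tilde I_n$ converges uniformly on $\Gamma$ to the continuous function $El_t$. Its unique minimizer is $\tau_0$, by Lemmas~\ref{limit} and~\ref{ident}. Since $\Gamma$ is compact, $\tau_n\to\tau_0$ a.s.
\end{proof}

\subsection{Proof of the asymptotic normality in Theorem~\ref{main}}

One pathwise inequality controls all the derivatives of the volatility.

\begin{lem}\label{deriv}
There is a closed ball $V\subset\Theta$ centered at $\theta_0$ on which $h=\sigma_{nt}^2$ and $h=\tilde\sigma_{nt}^2$ satisfy
\begin{equation}\label{logbound}
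\frac{\|\partial h(\theta)\|+\|\partial^2h(\theta)\|}{h(\theta)}\le KL(h)^2 .
\end{equation}
\end{lem}

\begin{proof}
By \textbf{B6}, we can choose $V$ and $\lambda>1$ so that $V$ and $\lambda V$ lie in the interior of $\Theta$. The function $h$ is a power series in $\theta$ with nonnegative coefficients. Fix $\theta\in V$, draw one of its terms with probability proportional to its value, and let $N$ be the total degree of that term. Write $\mathsf E$ for the mean over this draw. The coordinates of $\theta$ are bounded away from zero on $V$, so the left side of \eqref{logbound} is at most $K\mathsf EN^2$.

Define $M$ by $\lambda^M=\mathsf E\lambda^N=h(\lambda\theta)/h(\theta)$. Since $h\ge\underline\omega$, we have $0\le M\le KL(h)$. The inequality $N^2\le2M^2+K\lambda^{N-M}$ then gives $\mathsf EN^2\le2M^2+K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b) and (c)]
\emph{The Hessian.} The conditions $h\ge\underline\omega$ and \eqref{logbound} define a closed set $\mathcal Y\subset\R\times\mathbb B$ that contains all the $Y_{nt}$ and $\tilde Y_{nt}$. By Proposition~\ref{stable}, the matrix $D_t$ and the two expressions in \eqref{chain} are continuous functions of $(y,\tau)\in\mathcal Y\times(V\times\Psi)$, bounded by $KL(y)^8$. In particular Lemma~\ref{limit}(ii) applies, and $J$ is invertible. By Lemma~\ref{lln} and (U),
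\begin{equation}\label{hess}
\partial^2\tilde I_n\to E\partial^2l_t\quad\text{uniformly on }V\times\Psi,\ \text{a.s.},
\end{equation}
and the limit is continuous. With (a), this gives $\partial^2\tilde I_n(\tau_n)\to J$ a.s.

\emph{The centering.} Apply (U) to the laws of $\eta_{n1}$. The function $G_n$ and its first two derivatives converge uniformly on $W$ to those of $G_\infty$, whose unique minimizer is $v_0$. Hence $v_n\to v_0$ and $\tau_n^*\to\tau_0$. For large $n$, the variable $S_{nt}=\partial_v\Lambda(\eta_{nt},v_n)$ has mean $\partial G_n(v_n)=0$. By (U) again, its covariance $\Sigma_n$ tends to $\Sigma$.

\emph{The score.} The function $\sigma_{nt}^2(\theta)$ is linear in $(\omega,a)$, so $\sigma_{nt}(\theta_n^*)=e^{u_n}\sigma_{nt}$. By \eqref{scale} and \eqref{chain},
\[
\partial l_{nt}(\tau_n^*)=D_{nt}(\theta_n^*)\,S_{nt}.
\]
The first factor depends only on the past of row $n$, so these vectors are martingale differences. They are bounded by $KL(Y_{nt})^8$, hence bounded in $L^4$, which gives the Lindeberg condition. By Lemma~\ref{lln} and (U), their average conditional covariance satisfies
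\[
\frac1n\sum_{t=1}^nD_{nt}(\theta_n^*)\Sigma_nD_{nt}(\theta_n^*)'\to E[D_t(\theta_0)\Sigma D_t(\theta_0)']=J\quad\text{a.s.}
\]
Thus $\sqrt n\,\partial I_n(\tau_n^*)\law\mathcal N(0,J)$. By \eqref{lip}, Lemma~\ref{series} and the Cauchy--Schwarz inequality,
\[
E\big\|n\,\partial(\tilde I_n-I_n)(\tau_n^*)\big\|^{s/2}\le K\sum_{t\ge1}E\Big[\big(L(Y_{nt})^6\|\tilde Y_{nt}-Y_{nt}\|\big)^{s/2}\Big]\le K .
\]
So $\sqrt n\,\partial\tilde I_n(\tau_n^*)$ has the same limit.

\emph{Conclusion.} Almost surely, $\tau_n$ is eventually interior to $\Gamma$. Taylor's formula and \eqref{hess} give
\[
0=\partial\tilde I_n(\tau_n)=\partial\tilde I_n(\tau_n^*)+(J+o(1))(\tau_n-\tau_n^*),
\]
which proves (b). Consequently, $\sqrt n(\tau_n-\tau_0)$ converges in law to $\mathcal N(0,J^{-1})$ if and only if the deterministic shift $\sqrt n(\tau_n^*-\tau_0)$ tends to zero. Now
\[
m_n=\partial G_n(v_0)-\partial G_n(v_n)=-(\Sigma+o(1))(v_n-v_0).
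\]
So $\|m_n\|$, $\|v_n-v_0\|$ and $\|\tau_n^*-\tau_0\|$ are within constant factors of one another, which proves (c).
\end{proof}

\subsection{Proof of Proposition~\ref{counter}}

Take $p=0$, $q=1$, $\psi_0=(3/2,0,0)$ and $\eta_{nt}=\eta_t+n^{-1/4}$. Put $M=1+E|\eta_1|$, $\omega_0=1$ and $a_0=(2M)^{-2}$. Let $\Gamma$ be a small closed box centered at $\tau_0$.

Assumptions \textbf{B1}, \textbf{B4} and \textbf{B6} are immediate, and $\eta_{nt}$ is independent of the past of all the rows. Jensen's inequality gives $\gamma=E\log(a_0\eta_1^2)<0$, which is \textbf{B2}. Assumption \textbf{B3} holds with $\delta=5/4$, because $f(\cdot,\psi_0)$ is continuous and $O(|x|^{-5/2})$.

It remains to check \textbf{B5}. Each row is a Markov chain, whose kernel $T_n$ satisfies
\[
\int|y|\,T_n(x,dy)\le|x|/2+M .
\]
Its transition density is bounded away from zero on $\{|x|\le5M,\ |y|\le1\}$, uniformly in $n$. These are the drift and minorization conditions of \citet[Theorem 1.3]{HM}. That theorem gives $c>0$ and $\rho<1$, depending only on the constants in the two conditions, such that $T_n$ contracts the distance $\int(1+c|x|)\,d|P-Q|$ between probability laws by the factor $\rho$. The stationary law $P_n$ has first absolute moment at most $\sum_jE\Pi_{t,j}^{1/2}\le\sum_jM2^{-j}=2M$. The mixing coefficient at lag $k$ is therefore at most
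\[
\int\|T_n^k(x,\cdot)-P_n\|_{TV}\,P_n(dx)\le K\rho^k,
\]
uniformly in $n$.

Finally, $\eta_{n1}$ is itself stable, so $v_n=(0,3/2,0,n^{-1/4})$ for large $n$. By Theorem~\ref{main}(b), the last coordinate of $\sqrt n(\tau_n-\tau_0)$ equals $n^{1/4}+O_P(1)$.\qed

\end{document}
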